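# Convex wavelet penalties below smoothness one half in generalized partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how rough the functional part of a generalized partially linear model may be if the linear coefficient is to be estimated at rate $n^{-1/2}$ by penalized likelihood. The available theory requires smoothness $s>1/2$. We work on a regular grid and consider all nonrandom convex penalties that leave constants unpenalized.

Take binomial responses, a bounded i.i.d. covariate, a nonzero coefficient and $s<1/2$. We prove that no such penalty beats the rate $n^{-2s/(2s+1)}$ if the fitted function is bounded and lies in a standard wavelet, spline or Fourier space of dimension $O(n^{2/3})$. For binary responses this rate is attained.

The barrier disappears when the finest scale is used. For binary responses, an explicit convex constraint gives the rate $n^{-1/2}$ for all $s\ge1/4$, and $1/4$ is optimal for a binary covariate. Suppose also that the covariate has a known finite support and that the coefficient lies in a known compact subinterval of $(0,\infty)$. Then a single convex penalty gives rate $n^{-1/2}$ for the coefficient and $n^{-s/(2s+1)}$ for the function, for all $s\in[1/4,1]$.

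## 1 Introduction

We observe independent pairs $(X_i,Y_i)$ attached to the points $t_i=i/n$, $i=1,\dots,n$. Given $X_i$, the response $Y_i$ has density $\exp(y\eta_{0,i}-b(\eta_{0,i}))$ with respect to a fixed nondegenerate measure, where
$$\eta_{0,i}=X_i^T\beta_0+f_0(t_i).\tag{1}$$
This is a generalized partially linear model (GPLM). A known dispersion parameter can be absorbed in $Y$ and $b$. By the *logistic model* we mean the case $Y_i\in\{0,1\}$ and $b(\eta)=\log(1+e^\eta)$.

A standard procedure estimates $\beta_0$ and $f_0$ together, by maximizing the loglikelihood minus a convex penalty on $f$. In the Gaussian model, Rice (1986) showed that such a penalty can bias the linear part, and Speckman (1988) proposed a remedy. In the GPLM, Mammen and van de Geer (1997) obtained optimal rates for both parts with a Sobolev penalty. Gannaz (2013) studied convex penalties on wavelet coefficients, for covariates equal to a polynomial trend plus i.i.d. noise. Her results on the rate $n^{-1/2}$ assume an entropy exponent below 2, that is, Besov smoothness $s>1/2$.

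Estimators of other kinds need less. Wang, Brown and Cai (2011) use differences in the Gaussian model. In related problems with random design, the minimax threshold is an average smoothness of $1/4$ (Robins et al. 2009). McGrath and Mukherjee (2022) show that several wavelet estimators of an expected conditional covariance are suboptimal at low smoothness unless the sample is split. These results do not say whether the condition $s>1/2$ comes from the proofs, from the penalties that have been tried, or from penalized likelihood itself.

We show that the answer depends on the scales that the fit may use.

1. If the fit is bounded and has resolution $O(n^{2/3})$, the threshold $1/2$ cannot be lowered by any nonrandom convex penalty that leaves constants free (Theorem 1). This holds for a class of families that includes the binomial, with a nonzero coefficient and a covariate unrelated to $t$.
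2. In the logistic model with bounded covariates, an explicit convex constraint at the finest scale lowers the threshold to $1/4$ (Theorem 2). The trend of the covariates need not be polynomial. The price is an inconsistent estimate of $f_0$.
3. For a covariate with known finite support, and a coefficient in a known compact subinterval of $(0,\infty)$, this price can be avoided. Every sufficiently accurate estimator of $\beta_0$ equals, with probability tending to one, a convex penalized likelihood estimator whose functional part converges at the usual rate (Theorem 3).

The lower bound closest to ours is that of Celentano and Montanari (2022). It concerns the quadratic risk of convex penalties in high-dimensional linear regression. Like them, we pass to a Gaussian sequence model and use the restrictions that convexity places on a proximal map. The bias we exploit is the one Gail, Wieand and Piantadosi (1984) found for omitted covariates in randomized experiments. On the positive side, Bester and Hansen (2009) and Saleh (2024) reduce incidental parameter bias by penalization. Their penalties involve the coefficient itself, whereas ours are convex functions of $f$ alone.

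Section 2 gives the assumptions and the results, first at limited resolution and then at full resolution. Section 3 explains how the estimators are computed. All proofs are in the Appendix.

## 2 Assumptions and estimation schemes

We take $n=2^J$ and identify a function with its vector of values on the grid. We write $\langle u,v\rangle_n=n^{-1}\sum_i u_iv_i$ and $\|u\|_n^2=\langle u,u\rangle_n$. Products and scalar functions act coordinatewise. Dots denote derivatives.

### 2.1 Penalized maximum likelihood

The estimators $(\hat\beta,\hat f)$ are the maximizers of
$$K(\beta,f)=\frac1n\sum_{i=1}^n\Big\{Y_i(X_i^T\beta+f_i)-b(X_i^T\beta+f_i)\Big\}-Pen(f).\tag{2}$$
The smoothing parameter is included in $Pen$.

We call $Pen:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ **admissible** if it is nonrandom, proper, convex and lower semicontinuous, and if $Pen(f+a)=Pen(f)$ for every constant $a$. The last property holds when the penalty involves only wavelet coefficients, as in assumption (A7) of Gannaz (2013). No symmetry or separability is required.

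We impose no sup-norm constraint in (2). By concavity, a maximizer under such a constraint also maximizes (2) whenever the constraint is inactive.

### 2.2 Haar approximations and resolution

Let $H_j$ be the space of vectors that are constant on each of the $2^j$ dyadic blocks of length $n2^{-j}$. Let $\Pi_j$ be the orthogonal projection on $H_j$. Smoothness is described by
$$\mathcal F_s(M)=\big\{f:\ \|f\|_\infty\le M,\ \ \|f-\Pi_jf\|_n\le M2^{-js}\ \text{ for }0\le j\le J\big\}.$$
This is the discrete Haar version of a bounded ball of $\mathcal B^s_{2,\infty}$. For $s\le1$ it contains a Hölder ball of exponent $s$. We set
$$\rho_n(s)=n^{-2s/(2s+1)},$$
so that $\rho_n(s)^{1/2}$ is the usual minimax rate for $f_0$.

A linear space $V\subset\mathbb R^n$ has **resolution $N$** if, for all $u\in V$,
$$\|u\|_\infty\le\sqrt N\,\|u\|_n,\qquad\sum_{i<n}|u_{i+1}-u_i|\le N\|u\|_n.\tag{3}$$
The space $H_j$ has resolution $2^{j+1}$. Conditions (3) are the usual Nikolskii and Bernstein inequalities. They hold, with $N$ proportional to the dimension, for trigonometric polynomials, splines with equispaced knots and regular periodic wavelet spaces, when the dimension is $o(n)$.

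### 2.3 Assumptions and asymptotic rates

Each result uses some of the following assumptions.

**(H1)** The $X_i$ are real, i.i.d. and nondegenerate, with values in $[-1,1]$.

**(H2)** The function $b$ is finite on $\mathbb R$, and $\dddot b/\ddot b$ is strictly monotone.

**(H3)** $X_i=g(t_i)+\xi_i\in\mathbb R^p$, with $p$ fixed. The $\xi_i$ are i.i.d. and bounded, with nonsingular covariance. The components of $g$ belong to $\mathcal F_{s'}(M)$ for some $s'>0$.

Assumption (H1) is the most favourable case of the correlation condition of Gannaz (2013), since the trend is constant. Assumption (H2) holds for every binomial family, where $\dddot b/\ddot b=-\tanh(\eta/2)$.

"With high probability" means with probability tending to one. Such statements, and the symbols $O_{\mathbb P}$ and $o_{\mathbb P}$, are uniform over the stated ranges of $\beta_0$, $f_0$ and $g$.

#### 2.3.1 Limited resolution case

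**Theorem 1.** *Assume (H1), (H2), and fix $\beta_0\ne0$. Let $0<s<1/2$, $M>0$, $A>0$ and*
$$0<\gamma<\frac{3+2s}{3+6s}.$$
*There is $c_0>0$ with the following property. Take any sequence of admissible penalties and any sequence of nonrandom spaces $V_n$ of resolution $n^\gamma$. Let $\mathcal E$ be the event that (2) has a maximizer satisfying*
$$\hat f\in V_n,\qquad\|\hat f\|_\infty\le A,\qquad|\hat\beta-\beta_0|\le c_0\,\rho_n(s).$$
*Then $\inf_{f_0\in\mathcal F_s(M)}\mathbb P_{\beta_0,f_0}(\mathcal E)\to0$.*

For $s<1/2$ we have $\sqrt n\,\rho_n(s)\to\infty$, and the bound on $\gamma$ exceeds $2/3$. The theorem therefore covers the $\ell^1$ and $\ell^2$ wavelet penalties of Gannaz (2013) once they are truncated to $O(n^{2/3})$ coefficients, under any deterministic tuning. The penalty may even depend on $s$, $M$, the law of $X_1$ and $\beta_0$ itself.

The proof has two parts. First, the score equation shows that $\hat\beta$ can be accurate only if $\|\hat f\|_n^2$ and $\|f_0\|_n^2$ are comparable, up to a small multiple of $\rho_n(s)$. Second, convexity makes the fit essentially Lipschitz in the data. A weak signal with random signs moves the law of the data, in transport distance, by much less than its own norm. The norm of the fit cannot follow it.

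Some condition like (H2) is needed. In the Gaussian and Poisson families, $\dddot b/\ddot b$ is constant and a fit with constant $f$ already has rate $n^{-1/2}$ under (H1). Indeed its score is centred at $\beta_0$, with intercept $\langle f_0,1\rangle_n$ and $\log\langle e^{f_0},1\rangle_n$ respectively.

The rate in Theorem 1 is attained in the logistic model. Fix $0<s_0<1/2$ and define $j_0$ by $2^{j_0}\le n^{1/(2s_0+1)}<2^{j_0+1}$. Put
$$Pen_0(f)=\sum_{j=0}^{j_0-1}\sqrt{2^j/n}\;\|f-\Pi_jf\|_n\quad\text{for }f\in H_{j_0},\tag{4}$$
and $Pen_0=+\infty$ elsewhere. This is a hierarchical penalty of the kind used by Haris, Shojaie and Simon (2019).

**Proposition 1.** *Consider the logistic model under (H1), with $|\beta_0|\le B$ and $f_0\in\mathcal F_s(M)$ for some $s\ge s_0$. There are constants $A$ and $C$ such that, with high probability, criterion (2) with penalty (4) has a unique maximizer $(\tilde\beta,\tilde f)$, and*
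$$\|\tilde f\|_\infty\le A,\qquad\|\tilde f-f_0\|_n\le C\rho_n(s)^{1/2},\qquad|\tilde\beta-\beta_0|\le C\rho_n(s_0).$$

When $s=s_0$, the space $H_{j_0}$ is allowed in Theorem 1, so the two bounds match. They should be compared with the following elementary bound, which holds for all estimators.

**Proposition 2.** *Consider the logistic model under (H1), with $X_i\in\{0,1\}$. Let $s>0$, $M>0$ and $B>1$. There is $c>0$ such that, for large $n$, every estimator $\check\beta$ satisfies*
$$\sup_{\beta_0\in[1/B,B],\ f_0\in\mathcal F_s(M)}\mathbb P\big(|\check\beta-\beta_0|\ge c\,(n^{-1/2}+n^{-2s})\big)\ge\tfrac14.$$

For every $s<1/2$, this rate is smaller than $\rho_n(s)$ by a power of $n$.

#### 2.3.2 Full resolution case

We now show that convex penalties can close this gap. Define
$$Pen_1(f)=\begin{cases}0&\text{if }\ \max_k|f_{2k-1}-f_{2k}|\le2\log n\ \text{ and }\ \max f-\min f\le4\log n,\\+\infty&\text{otherwise.}\end{cases}\tag{5}$$
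This penalty is admissible. The first constraint bounds the finest Haar coefficients. The second makes the maximum exist.

**Theorem 2.** *Consider the logistic model under (H3), with $\|\beta_0\|\le B$ and $f_0\in\mathcal F_s(M)$ for some $s>0$. With high probability, criterion (2) with penalty (5) has a maximizer. Uniformly over its maximizers,*
$$\|\hat\beta-\beta_0\|=O_{\mathbb P}\big(n^{-1/2}+n^{-2s}+n^{-s-s'}\big).$$

The parametric rate thus holds when $s\ge1/4$ and $s+s'\ge1/2$, with no knowledge of $s$ or $s'$. The second condition parallels that of Wang, Brown and Cai (2011) for Gaussian responses.

Setting the finest coefficients to zero instead would give the matched pairs likelihood. Its maximizer is known to double the coefficient (Andersen 1973). The bound $2\log n$ turns the profile likelihood into an exponential loss. That loss is consistent for log odds, as Friedman, Hastie and Tibshirani (2000) observed for boosting.

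The fit in Theorem 2 nearly interpolates the responses, so $\hat f$ does not estimate $f_0$. The next result shows that a very small fine-scale component is enough.

**Theorem 3.** *Consider the logistic model under (H1), where $X_1$ has finite support. Fix $0<s_0<1/2$, $M>0$ and $B>1$, and let $\beta_0\in[1/B,B]$ and $f_0\in\mathcal F_{s_0}(M)$. Let $\check\beta$ be any function of the sample such that $|\check\beta-\beta_0|\le\rho_n(s_0)$ with high probability.*

*There is a sequence of admissible penalties for which, with high probability, (2) has a unique maximizer, and*
$$\hat\beta=\check\beta,\qquad\|\hat f-\tilde f\|_\infty\le C\rho_n(s_0).$$
*Here $\tilde f$ is the estimator of Proposition 1. The penalties depend only on $n$, $s_0$, $M$, $B$, the law of $X_1$ and the rule $\check\beta$.*

**Corollary 1.** *In the model of Theorem 3, there is one sequence of admissible penalties such that, for every $s\in[1/4,1]$ and $f_0\in\mathcal F_s(M)$,*
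$$\hat\beta-\beta_0=O_{\mathbb P}(n^{-1/2}),\qquad\|\hat f-f_0\|_n=O_{\mathbb P}(n^{-s/(2s+1)}).$$
*For each $s<1/4$ there is a sequence of admissible penalties giving the rates $n^{-2s}$ and $n^{-s/(2s+1)}$.*

*Proof.* Take for $\check\beta$ the estimator of Theorem 2. Under (H1) the trend is constant, so we may take $s'=s$. For $s\ge s_0$ the error of $\check\beta$ is $O_{\mathbb P}(n^{-1/2}+n^{-2s})=o_{\mathbb P}(\rho_n(s_0))$. Apply Theorem 3 and Proposition 1 with $s_0=1/4$, noting that $\rho_n(1/4)=n^{-1/3}\le n^{-s/(2s+1)}$ for $s\le1$. For the second claim take $s_0=s$. ∎

By Proposition 2, these rates for $\beta_0$ are minimax when the covariate is binary. Theorem 3 also shows that the condition $\hat f\in V_n$ in Theorem 1 is essential. It cannot be weakened to "within $C\rho_n(s)$ of $V_n$ in sup-norm" for an arbitrary constant $C$.

## 3 Computation of the estimators

Write $\Delta_kv=v_{2k-1}-v_{2k}$ and $S_k=\Delta_kY\in\{-1,0,1\}$. Appendix C shows that profiling $f$ out under (5) gives, near $\beta_0$ and up to an error $O(1/n)$, the convex loss
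$$R(\beta)=\frac2n\sum_{k=1}^{n/2}|S_k|\exp\Big(-\tfrac12S_k\,(\Delta_kX)^T\beta\Big).\tag{6}$$
The minimizer of $R$ also has the rate of Theorem 2. For a binary covariate it equals $\log(n_+/n_-)$, where $n_\pm=\#\{k:S_k\Delta_kX=\pm1\}$. This is the conditional estimator for matched pairs (Cox 1958).

The penalty of Theorem 3 is an existence result. It is polyhedral, is built from exponentially many points, and is not meant to be evaluated. The resulting estimator is nevertheless explicit.

**Step 1.** Compute $(\tilde\beta,\tilde f)$ with penalty (4), and the residuals $\tilde r=Y-\dot b(\tilde\beta X+\tilde f)$.

**Step 2.** Compute $\check\beta$, for example by minimizing (6).

**Step 3.** With $\delta$ a large multiple of $\rho_n(s_0)$, return $\hat\beta=\check\beta$ and
$$\hat f=\tilde f+\kappa(\tilde r)+(\tilde\beta-\check\beta)X,\qquad\kappa(z)=\operatorname{sign}(z)\log\Big(1+\frac{\delta}{(1-\delta)(1-|z|)}\Big).\tag{7}$$

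The content of Theorem 3 is that a single convex function, which sees neither $X$ nor $Y$, produces this output with high probability.

## Conclusion

For binomial responses, smoothness $1/2$ is a real limit for bounded fits of resolution $O(n^{2/3})$. No admissible penalty gives the parametric rate for a nonzero coefficient below it. It is not a limit of convex penalization as such. In the logistic model with a binary covariate the exact threshold is $1/4$, and reaching it requires much finer scales than those needed to estimate $f_0$.

Three cases are not settled here: resolutions between $n^{(3+2s)/(3+6s)}$ and $n$, data-driven tuning, and Theorem 3 for continuous covariates or for coefficients near zero.

# Appendix

Section A proves Theorem 1 and Section B proves Proposition 1. Sections C and D prove Theorems 2 and 3. Section E proves Proposition 2.

The letters $c$ and $C$ denote positive constants that may change from line to line. We write $\varepsilon=Y-\dot b(\eta_0)$. If $(\hat\beta,\hat f)$ maximizes (2) with an admissible penalty and a real covariate, its residual $\hat r=Y-\dot b(\hat\beta X+\hat f)$ satisfies the first order conditions
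$$\langle\hat r,X\rangle_n=\langle\hat r,1\rangle_n=0,\qquad\langle\hat r,f-\hat f\rangle_n\le Pen(f)-Pen(\hat f)\quad\text{for all }f.\tag{8}$$

## A Lower bound at limited resolution

We may assume $A\ge M$ and $c_0\le1$. Write $V=V_n$, $N=n^\gamma$, $\rho=\rho_n(s)$ and $\tau^2=N/n$. The assumptions on $s$ and $\gamma$ give
$$n^{-1/2}=o(\rho),\qquad\tau^3\log n=o(\rho).\tag{9}$$
No constant below depends on $c_0$, $f_0$, $V$ or the penalty.

Let $\Pi$ be the orthogonal projection on $V$. Applying the first inequality in (3) to the $i$th column of $\Pi$ gives $\Pi_{ii}\le\tau^2$. Hence, if $\zeta$ has independent centred coordinates,
$$\mathbb E\|\Pi\zeta\|_n^2\le\tau^2\,\mathbb E\|\zeta\|_n^2.\tag{10}$$

### A.1 A Gaussian comparison problem

For real $z$ define
$$m(z)=\mathbb E\,\dot b(\beta_0X_1+z),\qquad h(z)=\frac{\mathbb E[X_1\ddot b(\beta_0X_1+z)]}{\dot m(z)},\qquad w=\dot m(0),$$
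$$G(z)=\mathbb E\big[(X_1-h(0))\{\dot b(\beta_0X_1+z)-\dot b(\beta_0X_1)\}\big].$$
The derivative $\dot h(z)$ is the covariance of $X_1$ and $(\dddot b/\ddot b)(\beta_0X_1+z)$ under the law of $X_1$ reweighted by $\ddot b(\beta_0X_1+z)$. By (H1), (H2) and $\beta_0\neq0$, it never vanishes. Moreover $G(0)=0$ and $\dot G(z)=\dot m(z)(h(z)-h(0))$. So $G$ has constant sign, and $|G(z)|$ is comparable to $z^2$ on $[-A,A]$. Therefore
$$c\|f\|_n^2\le|\langle G(f),1\rangle_n|\le C\|f\|_n^2\qquad\text{whenever }\|f\|_\infty\le A.\tag{11}$$

Let $\mathcal C=\{f\in V:\|f\|_\infty\le A\}$. If $Pen$ is infinite everywhere on $\mathcal C$, the event $\mathcal E$ is empty. Otherwise, for $y\in\mathbb R^n$, let $F(y)$ be the unique maximizer over $\mathcal C$ of
$$\langle y,f\rangle_n-\frac1n\sum_i\mathbb E\,b(\beta_0X_1+f_i)-Pen(f).$$
It satisfies
$$\langle y-m(F(y)),f-F(y)\rangle_n\le Pen(f)-Pen(F(y))\qquad\text{for }f\in\mathcal C.\tag{12}$$
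Adding two such inequalities, and using $\dot m\ge c$ on $[-A,A]$, gives
$$\|F(y)-F(y')\|_n\le C\|y-y'\|_n.\tag{13}$$

For $Z$ standard normal in $\mathbb R^n$, set
$$\bar f=F\big(m(f_0)+\sqrt w\,Z\big),\qquad\Phi(f_0)=\mathbb E\|\bar f\|_n.$$
By (13) and the Gaussian Poincaré inequality,
$$\operatorname{Var}\|\bar f\|_n\le C/n.\tag{14}$$

### A.2 Coupling with the observations

**Lemma 1.** *One can construct $Z$ jointly with the sample so that $Z$ is independent of $X$ and*
$$\|\Pi(\varepsilon-\sqrt wZ)\|_n=O_{\mathbb P}\big(\tau^2\log n+\tau\|f_0\|_n\big).$$

*Proof.* We use the following theorem of Sakhanenko (1984). Let $\varepsilon_i$ be independent and centred, with $\lambda\mathbb E|\varepsilon_i|^3e^{\lambda|\varepsilon_i|}\le\mathbb E\varepsilon_i^2$ for some $\lambda>0$. Then they can be coupled with independent centred normal variables of the same variances so that the largest absolute difference $\Xi$ of the partial sums satisfies
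$$\mathbb Ee^{c\lambda\Xi}\le1+\lambda\Big(\sum_i\mathbb E\varepsilon_i^2\Big)^{1/2},$$
where $c$ is an absolute constant.

Given $X$, our $\varepsilon_i$ meet this condition with a fixed $\lambda$, because $\eta_0$ is bounded. Their conditional variances are $w_i=\ddot b(\eta_{0,i})$. The coupling can be chosen measurably in $X$, as an optimal plan for the cost $\Xi$ (Villani 2009, Corollary 5.22). We obtain a vector $Z'$, standard normal given $X$, such that the partial sums of $\varepsilon-W^{1/2}Z'$ are uniformly $O_{\mathbb P}(\log n)$. Here $W=\operatorname{diag}(w_i)$. Summation by parts and (3) give
$$\|\Pi(\varepsilon-W^{1/2}Z')\|_n\le2\tau^2\,\Xi=O_{\mathbb P}(\tau^2\log n).$$

Regard $\Sigma=\Pi W\Pi$ as a positive definite operator on $V$. With $Z''$ an independent standard normal vector, put
$$Z=\Sigma^{-1/2}\Pi W^{1/2}Z'+(I-\Pi)Z''.$$
Given $X$, this vector is standard normal, so it is independent of $X$. Also
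$$\Pi W^{1/2}Z'-\sqrt w\,\Pi Z=(\Sigma^{1/2}-\sqrt w\,\Pi)\Pi Z.$$
Apply $|\sqrt x-\sqrt w|\le|x-w|/\sqrt w$ to the eigenvalues of $\Sigma$. The mean squared $\|\cdot\|_n$-norm of the last vector is then at most $(nw)^{-1}\mathbb E\|\Pi(W-wI)\Pi\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. The $w_i$ are independent and $|\mathbb Ew_i-w|\le C|f_{0,i}|$, so
$$\mathbb E\|\Pi(W-wI)\Pi\|_F^2\le\sum_i\operatorname{Var}(w_i)\Pi_{ii}^2+\sum_i(\mathbb Ew_i-w)^2\Pi_{ii}\le Cn\big(\tau^4+\tau^2\|f_0\|_n^2\big).\qquad∎$$

### A.3 Behaviour of the score equation

**Lemma 2.** *Under this coupling, outside an event whose probability tends to zero uniformly in $f_0$, the event $\mathcal E$ implies*
$$\|\bar f\|_n^2\le C(\|f_0\|_n^2+c_0\rho),\qquad\|f_0\|_n^2\le C(\|\bar f\|_n^2+c_0\rho).$$

*Proof.* Work on $\mathcal E$. Put $u=\hat f-\bar f\in V$ and $T=\|\bar f\|_n+\|f_0\|_n$. Note that $\bar f$ is independent of $X$.

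*Control of $u$.* Add (8) at $f=\bar f$ to (12) at $f=\hat f$. This gives
$$\big\langle\dot b(\hat\beta X+\hat f)-\dot b(\beta_0X+\bar f),\,u\big\rangle_n\le\langle\varepsilon-\sqrt wZ+\zeta,\,u\rangle_n,$$
where
$$\zeta=\dot b(\beta_0X+f_0)-\dot b(\beta_0X+\bar f)-m(f_0)+m(\bar f).$$
The left side is at least $c\|u\|_n^2-C\rho\|u\|_n$. Given $Z$, the coordinates of $\zeta$ are independent and centred, and $\|\zeta\|_n\le CT$. By (10) and Lemma 1,
$$\|u\|_n=O_{\mathbb P}(1)\,(e_n+\tau T),\qquad e_n=\tau^2\log n+\rho.\tag{15}$$

*Expansion of the score.* Put $\xi=X-h(0)$. By (8) we have $\langle\xi,\hat r\rangle_n=0$. Hence
$$\Big|\underbrace{\langle\xi,Y-\dot b(\beta_0X+\bar f)\rangle_n}_{A_1}-\underbrace{\langle\xi,\dot b(\beta_0X+\hat f)-\dot b(\beta_0X+\bar f)\rangle_n}_{A_2}\Big|\le Cc_0\rho.$$

In $A_1$, write $Y=\varepsilon+\dot b(\beta_0X+f_0)$. The term $\langle\xi,\varepsilon\rangle_n$ is $O_{\mathbb P}(n^{-1/2})$. Given $Z$, the rest is an average of bounded independent variables. Thus
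$$A_1=\langle G(f_0)-G(\bar f),1\rangle_n+O_{\mathbb P}(n^{-1/2}).$$

Since $\ddot b$ is locally Lipschitz,
$$|A_2-\langle\xi\,\ddot b(\beta_0X),u\rangle_n|\le C\|u\|_n(T+\|u\|_n).$$
The vector $\xi\,\ddot b(\beta_0X)$ is centred, by the definition of $h(0)$. By (10), its inner product with $u$ is $O_{\mathbb P}(\tau)\|u\|_n$. Using (15) and $\tau^2\le e_n$,
$$|A_2|=O_{\mathbb P}(1)\,\big(e_n\tau+e_n^2+e_nT+\tau T^2\big).$$
By (9), both $e_n\tau$ and $e_n^2$ are $o(\rho)$. Consequently
$$|\langle G(f_0)-G(\bar f),1\rangle_n|\le Cc_0\rho+o_{\mathbb P}(1)(\rho+T^2).$$
Both claims now follow from (11). ∎

### A.4 Conclusion

Suppose that $\inf_{f_0}\mathbb P(\mathcal E)$ stays bounded away from zero along a subsequence. By Lemma 2 and (14), for large $n$ in that subsequence,
$$\Phi(0)\le C\sqrt{c_0\rho},\qquad\|f_0\|_n\le C\big(\Phi(f_0)+\sqrt{c_0\rho}\big)\quad\text{for all }f_0\in\mathcal F_s(M).\tag{16}$$

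Choose $j$ with $2^j\le n\rho<2^{j+1}$. For a small constant $a>0$, put $\theta=a\sqrt{w2^j/n}$. For $\omega\in\{-1,1\}^{2^j}$, let $f_\omega$ equal $m^{-1}(m(0)+\theta\omega_k)$ on the $k$th block of $H_j$. Then $c\theta\le|f_\omega|\le C\theta$ everywhere. Since $f_\omega\in H_j$ and $\theta\le a\sqrt w\,2^{-js}$, every $f_\omega$ belongs to $\mathcal F_s(M)$ when $a$ is small.

Draw $\omega$ uniformly. Use a Euclidean orthonormal basis that begins with the normalized block indicators. In this basis, the vector $(m(f_\omega)-m(0))/\sqrt w+Z$ has independent coordinates. The first $2^j$ have law
$$\mu_a=\tfrac12\mathcal N(a,1)+\tfrac12\mathcal N(-a,1),$$
and the others are standard normal.

The density of $\mu_a$ with respect to $\mathcal N(0,1)$ has second moment $\cosh(a^2)$. The relative entropy is therefore at most $\log\cosh(a^2)\le a^4/2$. The inequality of Talagrand (1996) bounds the squared quadratic Wasserstein distance to $\mathcal N(0,1)$ by twice the relative entropy, here by $a^4$.

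We can thus couple $y=m(f_\omega)+\sqrt wZ$ with a vector $y'$ distributed as $m(0)+\sqrt wZ$, so that
$$\mathbb E\|y-y'\|_n^2\le wa^42^j/n=a^2\theta^2.$$
By (13), the average of $\Phi(f_\omega)$ over $\omega$ is at most $\Phi(0)+Ca\theta$. Averaging (16) over $\omega$ now gives
$$\theta\le C_1\big(a\theta+\sqrt{c_0\rho}\big),$$
where $C_1$ depends on neither $a$ nor $c_0$.

Fix $a\le1/(2C_1)$. Since $\theta\ge a\sqrt{w\rho/2}$, we get $a\sqrt{w/2}\le2C_1\sqrt{c_0}$. This is false for small $c_0$, which proves Theorem 1. ∎

## B Estimation with the hierarchical penalty

### B.1 Control of the noise

**Lemma 3.** *Let $\zeta_i$ be independent and centred, with $|\zeta_i|\le1$ and $\mathbb E\zeta_i^2\le1/4$. There is a random variable $U\ge0$ with $\mathbb EU\le Cn^{-1/2}\log n$ such that*
$$|\langle\zeta,u\rangle_n|\le\tfrac12Pen_0(u)+U\|u\|_n\qquad\text{for all }u\in H_{j_0}.$$

*Proof.* Let $z_j=\sqrt n\,\|(\Pi_{j+1}-\Pi_j)\zeta\|_n$ and $a_j=2^{j/2}/2$. Apply the Cauchy–Schwarz inequality at each level. The bound then holds with
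$$U=\|\Pi_0\zeta\|_n+n^{-1/2}\sum_{j<j_0}(z_j-a_j)_+.$$
The variable $z_j^2$ is a sum of $2^j$ independent squared Haar coefficients, each with mean at most $1/4$ and variance at most 1. Hence $\mathbb E(z_j-a_j)_+\le\mathbb E(z_j^2-a_j^2)_+/a_j\le2$. ∎

### B.2 Estimation of the nonparametric part

The blocks of $H_{j_0}$ have length at least a positive power of $n$. By Hoeffding's inequality, with high probability every block mean of $Y$ lies in $[p_0,1-p_0]$, where $p_0=\dot b(-B-M)/2$. Choose $A\ge M$ with $\dot b(A-B-1)>1-p_0$.

Next, $\|X-\Pi_{j_0}X\|_n^2\to\operatorname{Var}X_1$ in probability. So, with high probability,
$$\|eX+u\|_n^2\ge c(e^2+\|u\|_n^2)\qquad\text{for all }e\in\mathbb R,\ u\in H_{j_0}.\tag{17}$$

Let $(\tilde\beta,\tilde f)$ first maximize $K$ over the box $|\beta-\beta_0|\le1$, $\|f\|_\infty\le A+1$. Clipping to $[-A,A]$ is 1-Lipschitz and preserves each $H_j$, so it does not increase $Pen_0$. By the choice of $A$, it strictly increases the likelihood whenever it changes $\tilde f$. Hence $\|\tilde f\|_\infty\le A$.

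Put $\rho=\rho_n(s)$ and define $j_*\le j_0$ by $2^{j_*}\le n\rho<2^{j_*+1}$. Set
$$f_*=\Pi_{j_*}f_0,\qquad u=\tilde f-f_*,\qquad e=\tilde\beta-\beta_0.$$
Then $\|f_*-f_0\|_n\le C\sqrt\rho$.

For $j\ge j_*$, the terms of $Pen_0(f_*)$ vanish, and those of $Pen_0(\tilde f)$ and $Pen_0(u)$ agree. For $j<j_*$ we use the triangle inequality. This gives
$$Pen_0(f_*)-Pen_0(\tilde f)\le C\sqrt\rho\,\|u\|_n-Pen_0(u).$$
Since $K(\tilde\beta,\tilde f)\ge K(\beta_0,f_*)$ and $b$ is strongly convex on bounded sets,
$$c\|eX+u\|_n^2\le\langle\varepsilon,eX+u\rangle_n+C\sqrt\rho\,\|eX+u\|_n+Pen_0(f_*)-Pen_0(\tilde f).$$
Now use (17), Lemma 3 with $\zeta=\varepsilon$, the bound $\langle\varepsilon,X\rangle_n=O_{\mathbb P}(n^{-1/2})$, and $n^{-1/2}\log n=o(\sqrt\rho)$. With high probability,
$$c(e^2+\|u\|_n^2)+\tfrac12Pen_0(u)\le C\sqrt\rho\,(|e|+\|u\|_n).$$
It follows that
$$|e|+\|u\|_n\le C\sqrt\rho,\qquad Pen_0(u)\le C\rho.\tag{18}$$
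The constraints of the box are thus inactive, and $(\tilde\beta,\tilde f)$ is a global maximizer by concavity. It is unique by (17) and the strict convexity of $b$.

### B.3 Estimation of the linear part

Since $\mathcal F_s(M)\subset\mathcal F_{s_0}(M)$, we may now take $s=s_0$. The penalty $Pen_0$ is a seminorm on $H_{j_0}$, so (8) gives
$$\langle\tilde r,\tilde f\rangle_n=Pen_0(\tilde f),\qquad|\langle\tilde r,v\rangle_n|\le Pen_0(v)\quad\text{for }v\in H_{j_0}.\tag{19}$$

Let $h$ be as in Section A.1. In the logistic model $|h|\le1$ and $|\dot h|\le1$. Put $h_*=h(f_*)\in H_{j_0}$. For $j<j_0$,
$$\|h_*-\Pi_jh_*\|_n\le\|h(f_*)-h(\Pi_jf_*)\|_n\le M2^{-js_0}.$$
As $s_0<1/2$, we get $Pen_0(h_*)\le Cn^{-1/2}2^{j_0(1/2-s_0)}\le C\rho$. With $\xi=X-h_*$, relations (8) and (19) give $|\langle\xi,\tilde r\rangle_n|\le C\rho$.

Put $w_*=\ddot b(\beta_0X+f_*)$. Expand $\dot b$ around $\beta_0X+f_*$ and use (18). With high probability,
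$$e\,\langle\xi w_*,X\rangle_n=\langle\xi,\varepsilon\rangle_n+\langle\xi w_*,f_0-f_*\rangle_n-\langle\xi w_*,u\rangle_n+O(\rho).$$
The coordinates of $\xi w_*$ are independent, centred and bounded by $1/2$. The first two terms on the right are therefore $O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(\rho)$. By Lemma 3 and (18), the third is at most $C\rho$ in absolute value, with high probability.

Finally, $\langle\xi w_*,X\rangle_n$ has variance $O(1/n)$ and mean $\mathbb E\langle\xi^2,w_*\rangle_n\ge c\operatorname{Var}X_1$. So $|e|\le C\rho$ with high probability. This proves Proposition 1. ∎

## C Estimation under the finest-scale constraint

### C.1 The profile likelihood

Put $L=2\log n$ and $\ell(z)=\log(1+e^{-z})$. The profile loss
$$\Lambda(\beta)=\inf_{f:\,Pen_1(f)=0}\ \sum_i\ell\big((2Y_i-1)(X_i^T\beta+f_i)\big)$$
is finite and convex. Let $\|\beta-\beta_0\|\le1$.

Suppose $S_k\ne0$. Since $\ell$ is convex and decreasing, the $k$th pair contributes at least
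$$2\ell\Big(\tfrac12S_k(\Delta_kX)^T\beta+\tfrac12L\Big).$$
Equality holds when $f_i=(2Y_i-1)L/2-\frac12(X_{2k-1}+X_{2k})^T\beta$ on that pair.

Suppose $S_k=0$. The contribution is nonnegative, and it is $O(n^{-2})$ when $f_i=(2Y_i-1)L$ on that pair.

For large $n$, these choices together give $\|f\|_\infty\le L$ and $|\Delta_kf|\le L$, so they are feasible. Using $\ell(z)=e^{-z}+O(e^{-2z})$, we obtain
$$\sup_{\|\beta-\beta_0\|\le1}|\Lambda(\beta)-R(\beta)|\le C/n.\tag{20}$$

### C.2 Behaviour of the exponential loss

Put $v_k=\{\ddot b(\eta_{0,2k-1})\,\ddot b(\eta_{0,2k})\}^{1/2}$. Direct computation gives
$$\mathbb P(S_k=\pm1\mid X)=v_k\exp(\pm\Delta_k\eta_0/2).$$
Consequently
$$\mathbb E\nabla R(\beta_0)=-\frac2n\sum_k\mathbb E[v_k\,\Delta_kX]\,\sinh(\Delta_kf_0/2).$$

The vector $\mathbb E[v_k\Delta_kX]$ is a Lipschitz function of the values of $f_0$ and $g$ at the two points of the pair. It vanishes when $\Delta_kf_0=0$ and $\Delta_kg=0$, by exchanging $\xi_{2k-1}$ and $\xi_{2k}$. Its norm is therefore at most $C(|\Delta_kf_0|+\|\Delta_kg\|)$. Moreover
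$$\frac1n\sum_k(\Delta_kf_0)^2=2\|f_0-\Pi_{J-1}f_0\|_n^2\le Cn^{-2s},$$
and similarly for $g$. The summands of $\nabla R(\beta_0)$ are bounded and independent. By the Cauchy–Schwarz and Chebyshev inequalities,
$$\|\nabla R(\beta_0)\|=O_{\mathbb P}(n^{-1/2}+n^{-2s}+n^{-s-s'}).\tag{21}$$

On the unit ball around $\beta_0$, the Hessian of $R$ dominates $cn^{-1}\sum_k|S_k|\Delta_kX(\Delta_kX)^T$. The mean of this matrix dominates $c\operatorname{Cov}(\xi_1)$, and its fluctuations are $O_{\mathbb P}(n^{-1/2})$. So, with high probability, $R$ is strongly convex on the ball with a fixed modulus.

### C.3 Conclusion

By (20), when $\|\beta-\beta_0\|=z\le1$,
$$\Lambda(\beta)-\Lambda(\beta_0)\ge cz^2-z\|\nabla R(\beta_0)\|-C/n.$$
This is positive for $z=C'(\|\nabla R(\beta_0)\|+n^{-1/2})$ with $C'$ large, and this radius is below 1 with high probability. By convexity, $\Lambda$ has minimizers and all of them lie within this radius. The same argument applies to $R$.

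The infimum over $f$ is attained as soon as $Y$ takes both values, because the oscillation of $f$ is bounded. Theorem 2 now follows from (21). ∎

## D Construction of a penalty for both parts

We prescribe the values and subgradients of the penalty at finitely many points, in the spirit of Rockafellar (1970, Theorem 24.8). The work lies in showing that these prescriptions are compatible with convexity.

Put $\rho=\rho_n(s_0)$. Let $\mathcal X$ be the support of $X_1$, and let $\pi_0$ be half of its smallest mass. Let $\mathcal G$ be the set of samples $D=(X,Y)\in\mathcal X^n\times\{0,1\}^n$ with the following properties.

1. Every point of $\mathcal X$ has frequency at least $\pi_0$ in every block of $H_{j_0}$.
2. The criterion with penalty $Pen_0$ has a unique maximizer, with $1/(2B)\le\tilde\beta\le B+1$ and $\|\tilde f\|_\infty\le A$.
3. $|\check\beta-\tilde\beta|\le C_2\rho$.

The set $\mathcal G$ is finite and nonrandom. By Proposition 1 and Hoeffding's inequality, we can fix $A$ and $C_2$ so that the observed sample lies in $\mathcal G$ with high probability. Write $\tilde\eta=\tilde\beta X+\tilde f$. Primes refer to a second sample $D'\in\mathcal G$.

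### D.1 The residuals determine the design

**Lemma 4.** *Let $d(X,X')$ be the proportion of indices with $X_i\ne X'_i$. There is $c_2>0$ such that*
$$\|\tilde r-\tilde r'\|_n^2\ge c_2\,d(X,X')\qquad\text{for all }D,D'\in\mathcal G.$$
*Moreover $\tilde r\neq\tilde r'$ whenever $D\ne D'$.*

*Proof.* First, $|\tilde r_i-\tilde r_i'|\ge c|\tilde\eta_i-\tilde\eta_i'|$. If $Y_i=Y_i'$, this is the mean value theorem. Otherwise the two residuals have opposite signs and are bounded away from zero, while $\tilde\eta$ and $\tilde\eta'$ are bounded.

Fix a block of $H_{j_0}$. There, $\tilde\eta$ and $\tilde\eta'$ take their values in two sets $P$ and $P'$, which are increasing affine images of $\mathcal X$. Both slopes are at least $1/(2B)$. So all gaps in $P$ and $P'$ are at least $3\alpha$, for a constant $\alpha>0$.

Suppose some point of $P$ is farther than $\alpha$ from $P'$. Then $|\tilde\eta_i-\tilde\eta_i'|>\alpha$ on a proportion at least $\pi_0$ of the block.

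Otherwise, each point of $P$ is within $\alpha$ of a point of $P'$. This defines a strictly increasing map between two sets of equal size. It must therefore match the two images of each point of $\mathcal X$. In that case $X_i\ne X_i'$ implies $|\tilde\eta_i-\tilde\eta_i'|\ge2\alpha$.

In both cases, the sum of $(\tilde\eta_i-\tilde\eta_i')^2$ over the block is at least $\pi_0\alpha^2$ times the number of its indices with $X_i\ne X_i'$. Summing over blocks gives the inequality. The last claim follows because the signs of $\tilde r$ determine $Y$. ∎

### D.2 A strict monotonicity inequality

Set $\delta=8C_2\rho/c_2$, which is below $1/2$ for large $n$. Let $\kappa$ be as in (7). Checking the cases $Y_i=1$ and $Y_i=0$ gives the exact identity
$$Y-\dot b\big(\tilde\eta+\kappa(\tilde r)\big)=(1-\delta)\,\tilde r.\tag{22}$$

The function $\kappa$ is odd and jumps upward at zero. For $0<z<1$,
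$$\dot\kappa(z)=\frac{\delta}{(1-z)(1-(1-\delta)z)}\ge\delta.$$
So $q(z)=\int_0^z\kappa$ is $\delta$-strongly convex on $(-1,1)$.

For $D\in\mathcal G$, let $f_D$ be the vector $\hat f$ of (7), and put $Q_D=\langle q(\tilde r),1\rangle_n$. The $|\tilde r_i|$ are bounded away from 1, so $\|f_D-\tilde f\|_\infty\le C\rho$. We claim that
$$\langle\tilde r'-\tilde r,f_D\rangle_n<Q_{D'}-Q_D\qquad\text{for }D'\ne D.\tag{23}$$

We bound the contributions of the three terms of $f_D$ in turn.

- By (19), applied to both samples, $\langle\tilde r'-\tilde r,\tilde f\rangle_n\le0$.
- By strong convexity, $\langle\tilde r'-\tilde r,\kappa(\tilde r)\rangle_n\le Q_{D'}-Q_D-\frac\delta2\|\tilde r'-\tilde r\|_n^2$.
- By (8), $\langle\tilde r'-\tilde r,X\rangle_n=\langle\tilde r',X-X'\rangle_n$, which is at most $2d(X,X')$ in absolute value. By Lemma 4, the third term contributes at most $2C_2\rho\,d(X,X')\le\frac\delta4\|\tilde r'-\tilde r\|_n^2$.

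Since $\tilde r'\ne\tilde r$, this proves (23).

### D.3 Conclusion

Write $\tilde r_D$ for the residual of the sample $D$, and put $p_D=\langle\tilde r_D,f_D\rangle_n-Q_D$. Define
$$Pen(f)=(1-\delta)\min\Big\{\sum_{D\in\mathcal G}\lambda_Dp_D:\ \lambda_D\ge0,\ \sum_D\lambda_D=1,\ f-\sum_D\lambda_Df_D\text{ is constant}\Big\},$$
with $\min\emptyset=+\infty$. This function is polyhedral, nonrandom and invariant under the addition of constants. It is therefore admissible.

Suppose the observed sample is $D\in\mathcal G$. Exchanging the two samples in (23) gives $p_{D'}>\langle\tilde r_D,f_{D'}\rangle_n-Q_D$ for every $D'\ne D$. Since $\langle\tilde r_D,1\rangle_n=0$, it follows that
$$Pen(f)\ge(1-\delta)\big(\langle\tilde r_D,f\rangle_n-Q_D\big),$$
with equality exactly when $f-f_D$ is constant.

Put $\hat\eta=\check\beta X+f_D=\tilde\eta+\kappa(\tilde r_D)$. By (22), the gradient of the averaged loglikelihood at $\hat\eta$, for the product $\langle\cdot,\cdot\rangle_n$, is $(1-\delta)\tilde r_D$. By concavity and $\langle\tilde r_D,X\rangle_n=0$,
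$$K(\beta,f)-K(\check\beta,f_D)\le(1-\delta)\langle\tilde r_D,f-f_D\rangle_n-Pen(f)+Pen(f_D)\le0.$$

Equality requires that $\beta X+f=\hat\eta$, by strict concavity, and that $f-f_D$ be constant. As $X$ is not constant, this forces $(\beta,f)=(\check\beta,f_D)$. Theorem 3 is proved. ∎

## E Lower bound for arbitrary estimators

Put $z=Mn^{-s}$. Take $\beta_0=1$ and $f_0=z\omega$, with $\omega\in\{-1,1\}^n$. All these functions belong to $\mathcal F_s(M)$.

When $\omega$ is drawn uniformly, the observations become i.i.d., with
$$\mathbb P(Y_1=1\mid X_1=0)=\tfrac12,\qquad\mathbb P(Y_1=1\mid X_1=1)=\tfrac12\{\dot b(1+z)+\dot b(1-z)\}=:\dot b(\beta').$$
This is exactly the law of the sample under the parameter $(\beta',0)$. Since $\dddot b(1)<0$, we have $cz^2\le1-\beta'\le Cz^2$ for large $n$. In particular $\beta'\in[1/B,B]$.

Under one of these parameters, any estimator therefore errs by at least $(1-\beta')/2$ with probability at least $1/2$. This gives the term $n^{-2s}$.

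For the term $n^{-1/2}$, compare the parameters $(1,0)$ and $(1+n^{-1/2},0)$. Since $\ddot b\le1/4$, their relative entropy is at most $1/8$. By Pinsker's inequality their total variation distance is at most $1/4$. Under one of them, any estimator errs by at least $n^{-1/2}/2$ with probability at least $3/8$. Proposition 2 follows. ∎
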